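\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.28in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\rbr}[1]{\left(#1\right)}

\title{A Short Proof of Label Propagation\\for Subpopulation Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency regularization can carry label information from one domain to another. \citet{cai2021} proved this for subpopulation shift under an expansion assumption. We give a self-contained proof of their theorem in two short lemmas, by rounding the learned classifier to its median label on each subpopulation. Expansion shows that rounding changes few predictions, and the teacher's margin shows that the rounded classifier is accurate. The proof lowers the leading constant from $8$ to $2$, which is optimal under multiplicative expansion. It also covers approximate minimizers and transfer through a third unlabeled distribution. The printed statements need a few corrections, and we show by counterexamples that they cannot hold without them.
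\end{abstract}

\section{Introduction}\label{sec:intro}

In unsupervised domain adaptation, a learner receives label information on a source distribution and is tested on a target distribution from which it has seen only unlabeled data. Classical guarantees require a small discrepancy between the two \citep{bendavid2010}. Under \emph{subpopulation shift} this may fail: each class consists of many components, and both the weight and the location of a component can change with the domain.

\citet{cai2021} showed that transfer is still possible if each component satisfies the expansion property of \citet{wei2021}. Their learner fits a teacher on the source, subject to having consistency error at most $\mu$. If the teacher favors the correct label by a margin $\gamma$ on every component, and no component gains weight by more than a factor $r$, the target error is $O(r\mu/\gamma)$ for a fixed expansion factor. The bound does not depend on the number of classes, or on the number and sizes of the components.

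The original proof takes five lemmas and an imported comparison between two notions of expansion. It packs the minority labels of each component into two groups by a greedy induction. It then sorts the components into three types, using a threshold on their disagreement with the teacher, and estimates each type separately. This leads us to ask:
\begin{center}
\textit{Can the target error be bounded directly,\\without packing labels or sorting components?}
\end{center}

It can. View the labels as the integers $1,\dots,K$, and let $h$ be the \emph{median} of the learned classifier $g$ on each component. The order of the labels has no meaning, but it gives us two sets, $\{g<h\}$ and $\{g>h\}$, that each fill at most half of every component. Expansion applies to exactly such sets, and it shows that $g$ is close to $h$. Hence $h$ fits the teacher almost as well as the ground truth does. But $h$ is constant on components, so it pays $\gamma$ in teacher loss for every unit of source mass that it mislabels. Thus $h$ is accurate, and so is $g$.

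Our contributions are the following. 1) We prove the main theorem of \citet{cai2021}, under both forms of expansion, by an argument that uses no outside result and is given in full in Section~\ref{sec:proof}. 2) We improve the bound by a factor of four and show that the new constant is optimal under multiplicative expansion. 3) We derive the generalized theorem from the same two lemmas, and identify where the printed statements must be corrected (Remarks~\ref{rem:statement} and~\ref{rem:cover}).

\subsection{Related work}

We first discuss analyses based on expansion, then the classical ideas that we borrow, and finally the original proof.

Expansion was used for co-training by \citet{balcan2004} and for self-training by \citet{wei2021}. Later applications include cycle self-training \citep{liu2021}, source-free adaptation \citep{wu2023}, and the label complexity of consistency regularization \citep{yang2023,dong2023}. Among these, \citet{wu2023} quote the minority-set lemma of \citet{cai2021} as a step in their own proof. \citet{lang2024} treat weak-to-strong generalization and allow a weaker, average-case form of robustness. Their bounds are stated per subpopulation and use expansion conditions that involve the teacher's correct and incorrect regions. These works prove different statements, and we know of no earlier simplification of the theorem considered here.

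Both of our tools are classical. Cutting a function at its median is the usual first step in proofs of Cheeger-type inequalities; see, e.g., \citet{chung1997} and \citet{bobkov1997}. That a margin $\gamma$ makes excess risk at least $\gamma$ times the disagreement with the best classifier is the basic consequence of the bounded noise condition \citep{massart2006}. We use it with the components as inputs and the teacher as the noisy label.

The closest work is \citet{cai2021} itself. We keep its plan of first showing that $g$ is nearly constant on components, and its idea of expanding two sets of at most half the mass. We also keep the observation, going back to \citet{wei2021}, that neighboring robust points receive the same label. Two steps change. First, the median replaces their majority label, so the two sets come for free and the greedy partition (their Lemma~A.4) disappears. Second, we treat the rounded labels as a classifier and evaluate the training loss on it. One triangle inequality then replaces their Lemmas~A.2, A.3 and~A.5, along with the set of inconsistent components, the threshold $\gamma/2$ and the case analysis. This second change also saves the factor of four.

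\section{Label Propagation in Domain Adaptation}\label{sec:da}

Section~\ref{sec:setting} recalls the model and the algorithm. Section~\ref{sec:main} states the bounds on the target error, Section~\ref{sec:approx} extends them to approximate solutions, and Section~\ref{sec:proof} proves them.

\subsection{Setting}\label{sec:setting}

A classifier is a map $\Xcal\to\{1,\dots,K\}$, where $K\ge2$. We are given a source distribution $S$, a target distribution $T$ and a teacher $g_{tc}$, and the ground truth is $g^\ast$. All sets that appear are assumed measurable. Write
\[
L(g):=\Pbb_S[g\ne g_{tc}],\qquad \epsilon_T(g):=\Pbb_T[g\ne g^\ast]
\]
for the teacher loss and the target error. In this section the unlabeled distribution is $U:=\half(S+T)$.

\begin{assumption}\label{asm:setting}
There are disjoint \emph{components} $X_1,\dots,X_m\subset\Xcal$, each of positive source mass, whose union carries $S$ and $T$. On $X_i$ the ground truth takes a single value $y_i$. Let $S_i,T_i,U_i$ denote $S,T,U$ conditioned on $X_i$. For some $\gamma,r>0$ and every $i$:
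\begin{enumerate}
\item[(a)] $\Pbb_{S_i}[g_{tc}=y_i]\ge\Pbb_{S_i}[g_{tc}=k]+\gamma$ for all $k\ne y_i$;
\item[(b)] $\Pbb_T[X_i]\le r\,\Pbb_S[X_i]$.
\end{enumerate}
\end{assumption}

The set $X_i$ is called $S_i\cup T_i$ by \citet{cai2021}. Note that $\gamma\le1$ by (a), and $r\ge1$ by summing (b).

Each input $x$ comes with an arbitrary set $\Bcal(x)\subset\Xcal$ of transformed versions. The \emph{non-robust set} of a classifier and its consistency error are
\[
D(g):=\{x: g(z)\ne g(x)\text{ for some }z\in\Bcal(x)\},\qquad R_\Bcal(g):=\Pbb_U[D(g)].
\]
Neighborhoods are taken within components. For $x\in X_i$ and $A\subset\bigcup_jX_j$, put
\[
\Ncal(x):=\{x'\in X_i:\Bcal(x)\cap\Bcal(x')\ne\emptyset\},\qquad \Ncal(A):=\bigcup_{x\in A}\Ncal(x).
\]

\begin{definition}[Expansion \citep{wei2021,cai2021}]\label{def:expansion}
Let $c>1$ and $q,\xi\in(0,1)$.
\begin{enumerate}
\item $U$ has \emph{$(\half,c)$-multiplicative expansion} if, for every $i$ and every $A\subset X_i$ with $\Pbb_{U_i}[A]\le\half$,
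\[\Pbb_{U_i}[\Ncal(A)]\ge\min(c\,\Pbb_{U_i}[A],1).\]
\item $U$ has \emph{$(q,\xi)$-constant expansion} if, for every $A\subset\bigcup_iX_i$ with $\Pbb_U[A]\ge q$ and $\Pbb_{U_i}[A]\le\half$ for all $i$,
\[\Pbb_U[\Ncal(A)]\ge\Pbb_U[A]+\min(\xi,\Pbb_U[A]).\]
\end{enumerate}
\end{definition}

Let $G$ be any class of classifiers containing $g^\ast$, and suppose $R_\Bcal(g^\ast)<\mu$. The algorithm returns a solution of
\begin{equation}\label{eq:alg}
\min_{g\in G}\ L(g)\qquad\text{subject to}\qquad R_\Bcal(g)\le\mu .
\end{equation}

\subsection{Main Theorem}\label{sec:main}

\begin{theorem}[Target Error under Multiplicative Expansion]\label{thm:mult}
Under Assumption~\ref{asm:setting} and $(\half,c)$-multiplicative expansion, every solution $g$ of \eqref{eq:alg} has
\[
\epsilon_T(g)\le\max\rbr{\frac{c+1}{c-1},3}\frac{2r\mu}{\gamma}.
\]
\end{theorem}

\begin{theorem}[Target Error under Constant Expansion]\label{thm:const}
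Under Assumption~\ref{asm:setting} and $(q,\xi)$-constant expansion, every solution $g$ of \eqref{eq:alg} with $R_\Bcal(g)<\xi$ has
\[
\epsilon_T(g)\le\rbr{2\max(q,\mu)+\mu}\frac{2r}{\gamma}.
\]
\end{theorem}

These are Theorems~2.1 and~2.2 of \citet{cai2021}, who take $\xi=\mu$, with $2$ in place of $8$. The following remarks make the comparison exact.

\begin{remark}\label{rem:statement}
We state the theorems in the form that the original proof addresses. This differs from the printed form in three places. In each of them the literal statement is false, as Appendix~\ref{app:counter} shows.
\begin{enumerate}
\item[(i)] The original definition of expansion writes $\half(S_i+T_i)$ for the measure on a component, while the proof uses the conditional distribution $U_i$. These can differ when $\Pbb_S[X_i]\ne\Pbb_T[X_i]$, and the multiplicative bound needs $U_i$. Proposition~\ref{prop:equal} gives what holds for the equal-weight mixture.
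\item[(ii)] The printed bound under constant expansion carries an extra factor $\mu$. This is a misprint: the factor is absent from the original lemmas and from the finite-sample version.
\item[(iii)] Under $(q,\mu)$-constant expansion the original proof uses $R_\Bcal(g)<\mu$, although \eqref{eq:alg} allows equality. We make the strict inequality explicit. It is automatic when $\xi>\mu$.
\end{enumerate}
\end{remark}

\begin{remark}
The constant $2$ in Theorem~\ref{thm:mult} cannot be lowered, for any $c\in(1,2)$ and $r>1$. Appendix~\ref{app:sharp} gives an example on seven points.
\end{remark}

\subsection{Guarantee for Approximate Solutions}\label{sec:approx}

With finite samples, \eqref{eq:alg} is solved only approximately, so it is useful to have a bound for every consistent classifier. To treat both kinds of expansion together, set
\begin{equation}\label{eq:C}
C:=\begin{cases}
\max\rbr{\frac{c+1}{c-1},3}\mu&\text{under $(\half,c)$-multiplicative expansion},\\[4pt]
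2\max(q,\mu)+\mu&\text{under $(q,\xi)$-constant expansion with $R_\Bcal(g)<\xi$}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{asm:setting}, in either case of \eqref{eq:C}, a classifier $g$ with $R_\Bcal(g)\le\mu$ has
\[
\epsilon_T(g)\le\frac r\gamma\bigl(2C+L(g)-L(g^\ast)\bigr).
\]
\end{theorem}

For neural networks, \citet{cai2021} use generalization bounds to obtain $R_\Bcal(g)\le\hat\mu$ and $L(g)\le L(g^\ast)+2\Delta$ with high probability, for suitable $\hat\mu$ and $\Delta$. On that event, Theorem~\ref{thm:approx} with $\hat\mu$ in place of $\mu$ gives $2r(C+\Delta)/\gamma$, where their Theorem~2.3 has $8r(C+\Delta)/\gamma$.

\subsection{Proof of Theorems~\ref{thm:mult}, \ref{thm:const} and \ref{thm:approx}}\label{sec:proof}

On each $X_i$, let $h$ be the least label $k$ with $\Pbb_{U_i}[g\le k]\ge\half$. This is a median of $g$:
\[
\Pbb_{U_i}[g<h]\le\tfrac12\quad\text{and}\quad\Pbb_{U_i}[g>h]\le\tfrac12\qquad\text{for all }i.
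\]
The classifier $h$ is defined on $\bigcup_iX_i$ and is used only in the analysis. It need not be feasible for \eqref{eq:alg}.

\begin{lemma}[Rounding to the Median]\label{lem:round}
If $R_\Bcal(g)\le\mu$, then $\Pbb_U[g\ne h]\le C$ in either case of \eqref{eq:C}.
\end{lemma}

\begin{proof}
Write $D=D(g)$, and let $A$ be either $\{g<h\}\setminus D$ or $\{g>h\}\setminus D$. Suppose $x\in A$ and $x'\in\Ncal(x)\setminus D$. For $z\in\Bcal(x)\cap\Bcal(x')$ we have $g(x')=g(z)=g(x)$. Also $h(x')=h(x)$, so $x'\in A$. Therefore
\begin{equation}\label{eq:closed}
\Pbb_U[\Ncal(A)]\le\Pbb_U[A]+R_\Bcal(g).
\end{equation}

Under multiplicative expansion, put $\bar c=\min(c,2)$. Since $\Pbb_{U_i}[A]\le\half$, expanding $A\cap X_i$ gives $\Pbb_{U_i}[\Ncal(A)]\ge\bar c\,\Pbb_{U_i}[A]$. Averaging over $i$ with weights $\Pbb_U[X_i]$ and using \eqref{eq:closed}, we get $\Pbb_U[A]\le\mu/(\bar c-1)$.

Under constant expansion, either $\Pbb_U[A]<q$, or \eqref{eq:closed} gives $\min(\xi,\Pbb_U[A])\le R_\Bcal(g)<\xi$ and so $\Pbb_U[A]\le\mu$.

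The set $\{g\ne h\}$ is covered by $D$ and the two choices of $A$. Its mass is thus at most $\mu+2\mu/(\bar c-1)$ in the first case and $\mu+2\max(q,\mu)$ in the second. These are the two values of $C$.
\end{proof}

\begin{lemma}[From Source to Target]\label{lem:transfer}
Under Assumption~\ref{asm:setting}, for any classifier $g$ and any classifier $h$ that is constant on each component,
\[
\epsilon_T(g)\le\Pbb_T[g\ne h]+\frac r\gamma\bigl(\Pbb_S[g\ne h]+L(g)-L(g^\ast)\bigr).
\]
\end{lemma}

\begin{proof}
The set $\{h\ne g^\ast\}$ is a union of components. On each of them $\Pbb_{S_i}[h\ne g_{tc}]\ge\Pbb_{S_i}[g^\ast\ne g_{tc}]+\gamma$ by Assumption~\ref{asm:setting}(a). Using Assumption~\ref{asm:setting}(b), then this margin, and then the triangle inequality,
\[
\frac\gamma r\,\Pbb_T[h\ne g^\ast]\le\gamma\,\Pbb_S[h\ne g^\ast]\le L(h)-L(g^\ast)\le\Pbb_S[g\ne h]+L(g)-L(g^\ast).
\]
Substitute this into $\epsilon_T(g)\le\Pbb_T[g\ne h]+\Pbb_T[h\ne g^\ast]$.
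\end{proof}

Since $r/\gamma\ge1$ and $\Pbb_S[g\ne h]+\Pbb_T[g\ne h]=2\,\Pbb_U[g\ne h]\le2C$, the two lemmas give Theorem~\ref{thm:approx}. A solution of \eqref{eq:alg} has $L(g)\le L(g^\ast)$, because $g^\ast$ is feasible. Theorems~\ref{thm:mult} and~\ref{thm:const} follow.\qed

\section{Label Propagation in Generalized Subpopulation Shift}\label{sec:general}

\citet{cai2021} also let the unlabeled data come from a third distribution $U$ that covers the source and the target. This includes semi-supervised learning, multi-source adaptation, and the case where $S$ and $T$ are connected only through $U$. The components may now extend beyond the supports of $S$ and $T$, and both $R_\Bcal$ and Definition~\ref{def:expansion} refer to the new $U$.\footnote{Their Definition~3.1(2) has $\Pbb_{U_i}[A]\ge q$, where their Definition~2.1 and their proof have $\Pbb_U[A]\ge q$. We follow the latter.}

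\begin{assumption}\label{asm:cover}
Assumption~\ref{asm:setting} holds, $U$ is carried by $\bigcup_iX_i$, and there is $\kappa\ge1$ with $S\le\kappa U$ and $T\le\kappa U$ as measures.
\end{assumption}

\begin{theorem}[Target Error, Generalized]\label{thm:general}
Under Assumption~\ref{asm:cover}, in either case of \eqref{eq:C}, a solution $g$ of \eqref{eq:alg} has
\[
\epsilon_T(g)\le\kappa\rbr{1+\frac r\gamma}C\le\frac{2\kappa rC}{\gamma}.
\]
\end{theorem}

\begin{proof}
Neither lemma used $U=\half(S+T)$. By Lemma~\ref{lem:round}, both $\Pbb_S[g\ne h]$ and $\Pbb_T[g\ne h]$ are at most $\kappa C$. Apply Lemma~\ref{lem:transfer} with $L(g)\le L(g^\ast)$.
\end{proof}

This recovers their Theorems~3.1 and~3.2, whose proof gives $4\kappa rC/\gamma$.

\begin{remark}\label{rem:cover}
Assumption~\ref{asm:cover} is the covering condition used in the original proof (in their Lemmas~A.2 and~A.3). The printed condition is $S_i,T_i\le\kappa U_i$ for every $i$. That alone is not enough, because $U$ may give almost no weight to a component that is heavy under $S$ (Appendix~\ref{app:weights}). With $\rho:=\max_i\Pbb_S[X_i]/\Pbb_U[X_i]$, it implies $S\le\kappa\rho U$ and $T\le r\kappa\rho U$, and the same proof then gives $\epsilon_T(g)\le2\kappa\rho rC/\gamma$.
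\end{remark}

\section{Conclusion}

Label propagation under subpopulation shift rests on two separate facts. By expansion, a consistent classifier is close to its componentwise median. By the teacher's margin, a componentwise constant classifier with small excess loss is accurate. Together they prove the theorem of \citet{cai2021} with a better constant. The second fact does not involve $\Bcal$, so any other regularizer that forces a classifier to be nearly constant on components yields a target guarantee in the same way.

\newpage
\appendix

\section{Optimality of the Constant in Theorem~\ref{thm:mult}}\label{app:sharp}

The appendices support the remarks, and the proofs above do not depend on them. In every example $g^\ast\equiv1$, so that $R_\Bcal(g^\ast)=0$, and $G=\{g^\ast,g\}$. We use two kinds of component.
\begin{itemize}
\item In a \emph{clique}, $\Bcal(x)$ is the whole component for every $x$. The neighborhood of any nonempty subset is the whole component.
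\item A \emph{star} has a hub $z$, with $\Bcal(z)$ the whole component, and leaves $a$ with $\Bcal(a)=\{a\}$. Then $\Ncal(z)$ is the whole component and $\Ncal(a)=\{a,z\}$. Only the hub can be non-robust.
\end{itemize}

\begin{proposition}
For all $c\in(1,2)$, $r>1$ and $\eta\in(0,1-c/2)$, there is an instance satisfying the hypotheses of Theorem~\ref{thm:mult} in which a solution $g$ of \eqref{eq:alg} has
\[
\epsilon_T(g)\ge\frac{c+1-2\eta}{(1+\eta)(c-1)}\cdot\frac{2r\mu}{\gamma}.
\]
The ratio of this quantity to the bound of Theorem~\ref{thm:mult} tends to $1$ as $\eta\to0$.
\end{proposition}

\begin{proof}
Let $K=4$. For a small $\lambda>0$, put
\[
\gamma=\frac{\eta}{c+2-2\eta},\qquad s=\frac{\lambda(c+1-2\eta)}{\gamma},\qquad \mu=\frac{(1+\eta)(c-1)\lambda}{2}.
\]
Take a star $X_1=\{a_1,a_2,a_3,z\}$ and cliques $X_2=\{u,v\}$ and $X_3=\{w\}$, with
\[
\begin{array}{c|cccc|cc|c}
&a_1&a_2&a_3&z&u&v&w\\\hline
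S&\lambda&(1-\eta)\lambda&(1-\eta)\lambda&(c-1)\lambda&(1+\gamma)s/2&(1-\gamma)s/2&\text{rest}\\
g_{tc}&1&2&3&4&1&2&1\\
g&1&2&3&4&2&2&1
\end{array}
\]
Let $T=\eta S$ on $X_1$ and $T=rS$ on $X_2$, with the remaining mass on $w$. For small $\lambda$ all masses are positive and $r\,\Pbb_S[w]\ge1$, so Assumption~\ref{asm:setting}(b) holds. Part (a) holds by the choice of $\gamma$, since $c-1<1-\eta$.

Expansion needs checking only for sets of leaves of $X_1$, where $U_1=S_1$. As $\eta<1-c/2$, any two leaves have more than half the mass of $X_1$. A single leaf has source mass at most $\lambda$ and its neighborhood adds $(c-1)\lambda$, so it expands by a factor of at least $c$.

Finally, $R_\Bcal(g)=\Pbb_U[z]=\mu$ and $L(g^\ast)=\gamma s+(1-\gamma)s/2=L(g)$. So $g$ solves \eqref{eq:alg}, and $\epsilon_T(g)\ge\Pbb_T[X_2]=rs$, which is the stated quantity.
\end{proof}

\section{Details for Remarks~\ref{rem:statement} and \ref{rem:cover}}\label{app:counter}

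In the counterexamples below, $K=2$ and $\mu=10^{-3}$.

\subsection{The Weights of the Components}\label{app:weights}

Take a star $X_1=\{a,b,z\}$ and a clique $X_2=\{u,v\}$, with
\[
\begin{array}{c|ccc|cc}
&a&b&z&u&v\\\hline
S&0.3&0.2&0&0.3&0.2\\
T&0&0&\mu&1-\mu&0\\
g_{tc}&1&2&1&1&2\\
g&1&2&1&2&2
\end{array}
\]
Assumption~\ref{asm:setting} holds with $\gamma=1/5$ and $r=2$. We have $R_\Bcal(g)=\mu/2$ and $L(g)=0.3<0.4=L(g^\ast)$. So $g$ is the unique solution of \eqref{eq:alg}, and $\epsilon_T(g)=0.999$.

The equal-weight mixtures $\half(S_i+T_i)$ have $(\half,2)$-multiplicative expansion, because the hub has mass $\half$ in the first of them. Read with these mixtures, Theorem~2.1 of \citet{cai2021} would give $\epsilon_T(g)\le240\mu=0.24$. This justifies Remark~\ref{rem:statement}(i).

For Remark~\ref{rem:cover}, keep the example and take $U=\frac\mu2(S_1+T_1)+\frac{1-\mu}2(S_2+T_2)$. Then $S_i,T_i\le2U_i$, and again $R_\Bcal(g)=\mu/2$. This $U$ has $(\half,2)$-multiplicative expansion. It also has $(2\mu,\mu)$-constant expansion: any set to which the definition applies contains $v$ but not $u$, so its neighborhood gains $u$. With $\kappa=2$, the bound $4\kappa rC/\gamma$ equals $0.24$ in the first case and $0.4$ in the second, and both are violated.

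The example uses a component that loses almost all of its weight in the target. This is the only obstruction to the equal-weight reading.

\begin{proposition}\label{prop:equal}
In the setting of Section~\ref{sec:da}, replace $U_i$ by $\half(S_i+T_i)$ in Definition~\ref{def:expansion}. Then Theorem~\ref{thm:const} holds unchanged. If $\Pbb_S[X_i]\le r'\,\Pbb_T[X_i]$ for all $i$, then Theorem~\ref{thm:mult} holds with its bound multiplied by $r'$.
\end{proposition}

\begin{proof}
Define $h$ by taking medians under $\half(S_i+T_i)$. Under constant expansion the measures $U_i$ enter the proof only through the condition $\Pbb_{U_i}[A]\le\half$, so nothing else changes.

Under multiplicative expansion, let $V=\sum_i\Pbb_S[X_i]\cdot\half(S_i+T_i)$. Since $r'\ge1$ we have $V\le r'U$, and so $\Pbb_V[D(g)]\le r'\mu$. Lemma~\ref{lem:round} applied to $V$ gives $\Pbb_V[g\ne h]\le r'C$. Since $S+T/r\le2V$ and $\gamma\le1$, Lemma~\ref{lem:transfer} gives $\epsilon_T(g)\le(2r/\gamma)\,\Pbb_V[g\ne h]$.
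\end{proof}

\subsection{The Bound under Constant Expansion}

Take a single star $\{a,b,z\}$ with $S=T=U$. Let $g=g_{tc}$ equal $2$ at $b$ and $1$ elsewhere. Choose
\[
(\Pbb_S[b],\Pbb_S[z])=(\mu/2,\ \mu/2)\qquad\text{or}\qquad(\Pbb_S[b],\Pbb_S[z])=(1/4,\ \mu),
\]
with the remaining mass on $a$. In both cases Assumption~\ref{asm:setting} holds with $r=1$ and $\gamma=\half$. Also $L(g)=0<L(g^\ast)$ and $R_\Bcal(g)=\Pbb_S[z]\le\mu$, so $g$ is the unique solution of \eqref{eq:alg}.

Both choices have $(\mu,\mu)$-constant expansion. Indeed, a nonempty set of mass at most $\half$ either contains $z$ or equals $\{b\}$. In the first case its neighborhood has mass $1$. In the second its neighborhood gains $\Pbb_S[z]=\min(\mu,\Pbb_S[b])$.

With $q=\mu$, the printed bound $(2\max(q,\mu)+\mu)\,8r\mu/\gamma$ equals $48\mu^2$. The first choice has $R_\Bcal(g)<\mu$ and $\epsilon_T(g)=\mu/2>48\mu^2$, which justifies Remark~\ref{rem:statement}(ii). The second has $R_\Bcal(g)=\mu$ and $\epsilon_T(g)=1/4>48\mu$, so the bound fails at equality even without the extra factor. This justifies Remark~\ref{rem:statement}(iii).

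\end{document}
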